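# A CONVERGENCE THEOREM FOR NEWTON'S METHOD ON A STAR-SHAPED PART OF OSTROWSKI'S BALL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under Kantorovich's condition $h\le 1/2$, the theorems of Ostrowski and Yamamoto require the derivative to be Lipschitz continuous on the first Newton segment and on a ball about the first iterate. We show that Yamamoto's theorem remains true when the ball is replaced by an explicit star-shaped subset. The resulting domain is strictly smaller in every real Banach space of dimension at least two. Relative to the least radius allowed in Yamamoto's theorem, the new set lies within distance $6h^2$ of a set that every closed replacement must contain, whereas the ball exceeds that set by at least $2h/3$. This ball can be replaced by a smaller closed *convex* set if and only if the direction of the first step is not a Daugavet point.

AMS Subject Classifications: 65J15, 47J25, 46B20

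Key Words: Newton's method, Kantorovich's theorem, Ostrowski's theorem, Yamamoto's theorem, error estimates, Daugavet point

## SIGNIFICANCE AND EXPLANATION

A theorem of Kantorovich type can be applied only after the variation of the derivative has been bounded on a region fixed in advance. That region is customarily a ball. This paper identifies a part of the ball which the iterates cannot visit and on which the operator need not even be defined. It also shows that, for small $h$, little more can be removed.

## 1. Introduction

Kantorovich's theorem [6] assumes a Lipschitz condition on a ball about the starting point $x_0$. Lancaster [7] and Ostrowski [8] moved the ball to the first iterate $x_1$. Yamamoto [11] proved an affine invariant theorem, with sharper error bounds, on the union of this ball and the segment $[x_0,x_1]$. Later work replaced the Lipschitz constant by a majorant function (Zabrejko–Nguen [12], Wang [10], Ferreira–Svaiter [4]), or added a center-Lipschitz constant and restricted the domain by means of it (Argyros–Hilout [3], Argyros–George [2]). When their constants reduce to a single Lipschitz constant, all the versions known to us still require the whole of Ostrowski's ball.

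The constant $1/2$ and the radius of that ball are both sharp, as the scalar quadratic shows. We shall prove that the shape of the ball is not. In §2 we recall Yamamoto's theorem and construct nested star-shaped sets which contain the iterates. In §3 we prove the convergence theorem on the smaller domain, estimate how far that domain is from minimal, and determine when the ball is optimal among convex sets. In §4 we carry the reduction over to majorant and center-Lipschitz conditions.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces, $F:D\subseteq X\to Y$, and $D^o$ is the interior of $D$. Derivatives are Fréchet derivatives. We write $S(x,r)$ and $\bar S(x,r)$ for open and closed balls and $[x,y]$ for a segment. Newton's iterates for $F(x)=0$ are

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n),\qquad n\ge0. \tag{2.1}$$

We always suppose that $x_0\in D^o$, that $F'(x_0)$ exists and has a bounded inverse, and that $F(x_0)\neq0$. Put

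$$G=F'(x_0)^{-1}F,\quad d_n=\|x_{n+1}-x_n\|,\quad \eta=d_0,\quad u=\frac{x_1-x_0}{\eta},\quad L=[x_0,x_1].$$

The Lipschitz condition is

$$\|G'(x)-G'(y)\|\le K\|x-y\|,\qquad K>0. \tag{2.2}$$

For $h=K\eta\le\frac12$, let $t^*\le t^{**}$ be the zeros of $f(t)=\frac12Kt^2-t+\eta$, and let

$$t_0=0,\qquad t_{n+1}=t_n-f(t_n)/f'(t_n). \tag{2.3}$$

**Theorem 2.1** (Yamamoto [11; Theorem 3.1]). *Let $\varphi\ge0$, $\alpha=1+\cosh\varphi$, $\alpha h\le1$, $\rho=e^{-\varphi}\eta$ and $\bar S=\bar S(x_1,\rho)$. Suppose that $F$ is differentiable on $C=L\cup\bar S\subseteq D^o$, and that (2.2) holds for $x,y\in L$ and for $x,y\in\bar S$. Then:*

(i) *The iterates exist, lie in $\bar S$ for $n\ge1$, and converge to a solution $x^*$.*

(ii) *There is no other solution in $C$.*

(iii) *We have $\|x^*-x_n\|\le t^*-t_n$ and, for $n\ge1$,*
$$\|x^*-x_n\|\le \frac{2d_n}{1+\sqrt{1-2K_nd_n}},$$
*where $K_n$ is the Lipschitz constant of $F'(x_n)^{-1}F'$ on $\bar S$.*

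(iv) *If (2.2) holds on an open convex set $D_0\supseteq C$, there is no other solution in $D_0\cap S(x_0,t^{**})$. The ball may be taken closed if $2h=1$.*

The least possible radius is $\rho=t^*-\eta$, which occurs when $\alpha h=1$. We shall replace $\bar S$ by

$$\Omega(\rho)=\{z\in X\mid(\eta+2\rho)\|z-x_1\|\le2\rho\,m(z)\}, \tag{2.4}$$

where

$$m(z)=\frac1\eta\int_0^\eta\|z-x_0-su\|\,ds$$

is the mean distance from $z$ to the points of $L$. The set $\Omega(\rho)$ increases with $\rho$. Convexity of the norm gives $2m(z)\le\|z-x_0\|+\|z-x_1\|$, so that

$$(\eta+\rho)\|z-x_1\|\le\rho\|z-x_0\|,\qquad z\in\Omega(\rho). \tag{2.5}$$

We prove the lemmas for a general majorant, since the proofs are no longer. For the rest of this section let

$$f(t)=\eta-t+\int_0^t(t-s)k(s)\,ds$$

have a smallest zero $t^*$, where $k:[0,t^*]\to[0,\infty)$ is nondecreasing and positive for $s>0$. By strict convexity, $f'<0$ on $[0,t^*)$, and the sequence (2.3) increases strictly to $t^*$, with $t_1=\eta$. Put

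$$r_n=t^*-t_n,\qquad Q_n=\int_{t_n}^{t^*}k(s)(t^*-s)\,ds.$$

Taylor's formula at $t_n$ gives

$$Q_n=|f'(t_n)|\,r_{n+1},\qquad f(t_{n+1})=\int_{t_n}^{t_{n+1}}k(s)(t_{n+1}-s)\,ds. \tag{2.6}$$

Define

$$\Phi(z)=\int_0^\eta k(s)\|z-x_0-su\|\,ds,\qquad c=1-\frac{Q_1}{r_1},$$

$$\Omega_k=\{z\in X\mid c\|z-x_1\|\le\Phi(z)\}.$$

With $J=\int_0^\eta k(s)\,ds$, it follows from (2.6) that

$$cr_1=Q_0-Q_1=f(\eta)+Jr_1. \tag{2.7}$$

If $k\equiv K$, then $\Phi=hm$ and $c=1-\frac12Kr_1=h(\eta+2r_1)/(2r_1)$. Thus $\Omega_k=\Omega(t^*-\eta)$ in this case.

**Lemma 2.1.** *The set $\Omega_k$ is closed, star-shaped about $x_1$, and contained in $\bar S(x_1,r_1)$.*

*Proof.* The function $\Phi$ has Lipschitz constant $J$, and $J<c$ by (2.7). Hence the continuous function $c\|z-x_1\|-\Phi(z)$, which is negative at $x_1$, increases along every ray from $x_1$. Moreover $\Phi(z)\le f(\eta)+J\|z-x_1\|$. So $z\in\Omega_k$ implies $\|z-x_1\|\le f(\eta)/(c-J)=r_1$. Q.E.D.

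Call a piecewise affine path $p:[a,b]\to D^o$ *dominated* if $F$ is differentiable at its points and, for $a\le s\le s'\le b$,

$$\|p(s')-p(s)\|\le s'-s,\qquad \|G'(p(s'))-G'(p(s))\|\le\int_s^{s'}k(t)\,dt.$$

Joining dominated paths on adjacent intervals gives a dominated path. We denote the linearization of $G$ at $x$ by

$$\ell(x;z)=G(x)+G'(x)(z-x).$$

**Lemma 2.2.** *If $p$ is dominated, then for every $z\in X$*

$$\|\ell(p(b);z)-\ell(p(a);z)\|\le\int_a^bk(s)\|z-p(s)\|\,ds.$$

*Proof.* Let $p$ be affine on $[s,s']$, and put $x=p(s)$, $y=p(s')$. Then

$$\ell(y;z)-\ell(x;z)=\{G(y)-G(x)-G'(x)(y-x)\}+\{G'(y)-G'(x)\}(z-y).$$

The first term has norm at most $\frac12k(b)(s'-s)^2$. The second has norm at most

$$\|z-y\|\int_s^{s'}k(t)\,dt\le\int_s^{s'}k(t)\|z-p(t)\|\,dt+k(b)(s'-s)^2.$$

Sum over a partition containing the break points of $p$, and let its mesh tend to zero. Q.E.D.

Families of sets adapted to the majorant were used by Potra–Pták [9] and Ferreira–Svaiter [4], and the quotients $\|x^*-x_n\|/r_n$ are known to be nonincreasing (see [4]). The next lemma follows such quotients backwards in $n$, for points which need not be solutions or even belong to $D$.

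**Lemma 2.3.** *Let $n\ge1$, and suppose that $x_0,\dots,x_n$ exist. Suppose that the path $p$ with $p(t_j)=x_j$, affine between these nodes, is dominated on $[0,t_n]$. Then $x_{n+1}$ exists and, for $0\le j\le n$,*

$$\|G'(x_j)^{-1}\|\le\frac1{|f'(t_j)|},\qquad\|G(x_j)\|\le f(t_j),\qquad d_j\le t_{j+1}-t_j. \tag{2.8}$$

*Furthermore, put $V_1=\Omega_k$ and*

$$V_{j+1}=\{z\in X\mid r_j\|\ell(x_j;z)\|\le Q_j\|z-x_j\|\},\qquad1\le j\le n.$$

*Each $V_j$ is closed, star-shaped about $x_j$, and contained in $\bar S(x_j,r_j)$, and*

$$V_1\supseteq V_2\supseteq\dots\supseteq V_{n+1}.$$

*Proof.* We have $\|G'(x_j)-I\|\le1+f'(t_j)<1$, which gives the first bound in (2.8). For $j\ge1$, apply Lemma 2.2 on $[t_{j-1},t_j]$ with $z=x_j$. Since $\ell(x_{j-1};x_j)=0$, the second bound follows from (2.6). It is trivial for $j=0$. The third bound is the product of the first two.

For $z\in X$, write

$$\mu_j=\|z-x_j\|/r_j,\qquad q_j=\|\ell(x_j;z)\|.$$

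From $\ell(x_j;z)=G'(x_j)(z-x_{j+1})$, (2.6) and (2.8), we obtain

$$q_j\ge Q_j\mu_{j+1},\qquad 0\le j\le n. \tag{2.9}$$

Let $1\le j\le n$. The set $V_{j+1}$ is closed, contains $x_{j+1}$, and is given by $q_j\le Q_j\mu_j$. If $z\in V_{j+1}$, then $\mu_{j+1}\le\mu_j$ by (2.9), and

$$r_j\mu_j\le r_{j+1}\mu_{j+1}+d_j\le r_{j+1}\mu_j+r_j-r_{j+1}.$$

Hence $\mu_{j+1}\le\mu_j\le1$, which proves the inclusion in the ball. For $z_\tau=x_{j+1}+\tau(z-x_{j+1})$ with $0\le\tau\le1$, we have $\ell(x_j;z_\tau)=\tau\ell(x_j;z)$. Since $\|z-x_{j+1}\|\le\|z-x_j\|$, we also have

$$\|z_\tau-x_j\|\ge\|z-x_j\|-(1-\tau)\|z-x_{j+1}\|\ge\tau\|z-x_j\|.$$

Thus $z_\tau\in V_{j+1}$. The corresponding properties of $V_1$ are those of Lemma 2.1.

It remains to show that the sets are nested. Let $1\le j<n$ and $z\in V_{j+2}$. For $s=(1-\theta)t_j+\theta t_{j+1}$ with $0\le\theta\le1$,

$$\|z-p(s)\|\le(1-\theta)r_j\mu_j+\theta r_{j+1}\mu_{j+1},\qquad (1-\theta)r_j+\theta r_{j+1}=t^*-s.$$

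Put $\beta=r_j\int_{t_j}^{t_{j+1}}k(s)(1-\theta)\,ds$, so that $0<\beta\le Q_j-Q_{j+1}$. By (2.9), Lemma 2.2 and $q_{j+1}\le Q_{j+1}\mu_{j+1}$,

$$
\begin{aligned}
Q_j\mu_{j+1}\le q_j&\le q_{j+1}+\beta\mu_j+(Q_j-Q_{j+1}-\beta)\mu_{j+1}\\
&\le\beta\mu_j+(Q_j-\beta)\mu_{j+1}.
\end{aligned}
$$

The outer members give $\mu_{j+1}\le\mu_j$. Substituting this in the last member gives $q_j\le Q_j\mu_j$, that is, $z\in V_{j+1}$.

Finally, if $z\in V_2$, then Lemma 2.2 on $[0,\eta]$ yields

$$\|z-x_1\|=q_0\le q_1+\Phi(z)\le\frac{Q_1}{r_1}\|z-x_1\|+\Phi(z).$$

Therefore $z\in V_1$. Q.E.D.

**Lemma 2.4.** *Let $F$ be differentiable on $L\cup\Omega_k\subseteq D^o$. Assume that*

$$\|G'(y)-G'(x)\|\le f'(t+\|y-x\|)-f'(t) \tag{2.10}$$

*whenever $t+\|y-x\|\le t^*$ and one of the following holds:*

(a) *$[x,y]\subseteq L$ and $t=\|x-x_0\|$;*

(b) *$[x,y]\subseteq\Omega_k$ and $t=\eta+\|x-x_1\|$.*

*Then the conclusions of Lemma 2.3 hold for all $n$. The iterates converge to a solution $x^*$, which is unique in $L\cup\Omega_k$, and $\|x^*-x_n\|\le r_n$. For $n\ge1$, the segments $[x_n,x_{n+1}]$ and $[x_n,x^*]$ lie in $V_n$.*

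*Proof.* By (a), the path $x_0+su$ is dominated on $[0,\eta]$. By (b) and the monotonicity of $k$, an affine path $p:[a,b]\to\Omega_k$ is dominated provided that

$$b\le t^*,\qquad\|p(b)-p(a)\|\le b-a,\qquad\eta+\|p(a)-x_1\|\le a. \tag{2.11}$$

Indeed, these inequalities imply $\eta+\|p(s)-x_1\|\le s$ for all $s\in[a,b]$.

Suppose that the hypothesis of Lemma 2.3 holds for $n$, as it does for $n=1$. Then $x_{n+1}\in V_{n+1}\subseteq V_n$. Since $V_n$ is star-shaped about $x_n$,

$$[x_n,x_{n+1}]\subseteq V_n\subseteq\Omega_k.$$

Parametrized on $[t_n,t_{n+1}]$, this segment satisfies (2.11) by (2.8). So the hypothesis holds for $n+1$.

By (2.8), the iterates converge to a point $x^*$ with $\|x^*-x_n\|\le r_n$, and $G(x_n)\to0$. The sets $V_n$ are closed and nested, so each contains $x^*$, and hence $[x_n,x^*]$. As $F$ is continuous at $x^*\in\Omega_k$, we have $F(x^*)=0$.

Now let $z$ be any solution in $L\cup\Omega_k$. If $z\in L$, Lemma 2.2 along $[x_0,z]$ gives $\|z-x_1\|\le\Phi(z)$. Since $c<1$, we have $z\in V_1$ in either case.

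Suppose that $z\in V_n$. The segment $[x_n,z]$ lies in $\Omega_k$, and it satisfies (2.11) when parametrized on $[t_n,t^*]$. Since $\ell(z;z)=0$, Lemma 2.2 gives

$$\|\ell(x_n;z)\|\le\int_{t_n}^{t^*}k(s)\frac{t^*-s}{r_n}\|z-x_n\|\,ds=\frac{Q_n}{r_n}\|z-x_n\|.$$

Thus $z\in V_{n+1}$. It follows that $\|z-x_n\|\le r_n$ for all $n\ge1$, and $z=x^*$. Q.E.D.

## 3. Results

In this section $f$ is again the quadratic $\frac12Kt^2-t+\eta$. Put

$$Z=\{z\in X\mid\|z-x_1\|\le\tfrac12K\|z-x_0\|^2\},\qquad E=Z\cap\bar S(x_0,t^*).$$

**Theorem 3.1.** *Let $\varphi\ge0$, $\alpha=1+\cosh\varphi$, $\alpha h\le1$, $\rho=e^{-\varphi}\eta$ and $\Omega=\Omega(\rho)$. Suppose that $F$ is differentiable on $L\cup\Omega\subseteq D^o$, and that (2.2) holds whenever $[x,y]\subseteq L$ or $[x,y]\subseteq\Omega$. Then:*

(i) *The iterates (2.1) exist, lie in $\Omega\subseteq\bar S(x_1,\rho)$ for $n\ge1$, and converge to a solution $x^*\in\Omega$.*

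(ii) *There is no other solution in $L\cup\Omega$.*

(iii) *We have $d_n\le t_{n+1}-t_n$ and $\|x^*-x_n\|\le t^*-t_n$. For $n\ge1$, let $\kappa_n\ge0$ be the least number such that*

$$\|F'(x_n)^{-1}F'(x)-I\|\le\kappa_n\|x-x_n\|\quad\text{whenever }[x_n,x]\subseteq\Omega\cap\bar S(x_n,2d_n).$$

*Then $2\kappa_nd_n\le1$, and*

$$\frac{2d_n}{1+\sqrt{1+2\kappa_nd_n}}\le\|x^*-x_n\|\le\frac{2d_n}{1+\sqrt{1-2\kappa_nd_n}}, \tag{3.1}$$

$$\kappa_n\le\frac K{1-K(\eta+\|x_n-x_1\|)}\le\frac K{1-Kt_n}. \tag{3.2}$$

(iv) *If (2.2) holds on an open convex set $D_0\supseteq L\cup\Omega$, then $x^*\in E$, and every other solution in $D_0$ lies in $Z\setminus E$. The latter set does not meet $S(x_0,t^{**})$, nor its closure if $2h=1$. Moreover, $\kappa_n\le K/(1-K\|x_n-x_0\|)$.*

*Proof.* Put $\bar K=1/(\alpha\eta)\ge K$. Since $2\alpha e^{-\varphi}=(1+e^{-\varphi})^2$ and $\eta+\rho\le1/\bar K$, the smaller zero of $\frac12\bar Kt^2-t+\eta$ is $\eta+\rho$. Thus $\Omega_k=\Omega$ for $k\equiv\bar K$, and Lemmas 2.1 and 2.4 give (i) and (ii).

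As $t^*\le\eta+\rho$, we have $\Omega(t^*-\eta)\subseteq\Omega$. So Lemma 2.4 also applies with $k\equiv K$, and we use this choice from now on. It gives the first two bounds in (iii).

Since $[x_1,x_n]\subseteq\Omega$,

$$\|G'(x_n)-I\|\le K(\eta+\|x_n-x_1\|)\le Kt_n<1.$$

This proves (3.2). Consequently

$$2\kappa_nd_n\le\frac{2Kf(t_n)}{(1-Kt_n)^2}=1-\frac{1-2h}{(1-Kt_n)^2}\le1.$$

Put $\varepsilon_n=\|x^*-x_n\|$. From $x^*\in V_{n+1}$, (2.9) and $Kt^*\le1$ we get

$$\varepsilon_{n+1}\le\frac{r_{n+1}}{r_n}\varepsilon_n=\frac{Kr_n}{2(1-Kt_n)}\varepsilon_n\le\frac12\varepsilon_n.$$

Hence $\varepsilon_n\le2d_n$. The segment $[x_n,x^*]$ therefore lies in $\Omega\cap\bar S(x_n,2d_n)$, and Taylor's formula along it gives

$$|\varepsilon_n-d_n|\le\varepsilon_{n+1}\le\tfrac12\kappa_n\varepsilon_n^2.$$

We solve these quadratic inequalities as in [5] and [11]. The bound $\kappa_n\varepsilon_n\le2\kappa_nd_n\le1$ selects the smaller root in the upper estimate, and (3.1) follows.

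For (iv), we first show that

$$E\subseteq\Omega(t^*-\eta). \tag{3.3}$$

Let $z\in E$, $a=\|z-x_0\|$ and $b=\|z-x_1\|$. Then $a-\eta\le b\le\frac12K(t^*)^2=r_1$, so

$$\Phi(z)\ge K\int_0^\eta\max(a-s,0)\,ds\ge\tfrac12K(a^2-b^2)\ge b-\tfrac12Kr_1b=cb.$$

This is (3.3).

If $z\in D_0$ is a solution, Taylor's formula along $[x_0,z]$ shows that $z\in Z$. Thus $x^*\in E$, and by (3.3) and (ii) no other solution lies in $E$. Every $z\in Z$ satisfies $f(\|z-x_0\|)\ge0$, which gives the assertion about $Z\setminus E$. The last bound follows from $\|G'(x_n)-I\|\le K\|x_n-x_0\|$. Q.E.D.

**Remark 3.1.** Theorem 3.1 contains Theorem 2.1. Under the assumptions of the latter, $\kappa_n\le K_n$. Also, Taylor's formula along $[x_1,z]$ puts any solution $z\in\bar S$ in the set $V_2\subseteq\Omega$ formed with $k\equiv\bar K$, so that uniqueness extends to $C$. The further estimates listed in [11; Theorem 3.1 (iii)] are scalar consequences of (iii) and of $d_n\le Kd_{n-1}^2/\{2(1-Kt_n)\}$. This inequality holds here too, because each Newton segment lies in $L$ or in $\Omega$.

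**Corollary 3.1.1.** *Let $X$ be a Hilbert space, and let $\varphi$, $h$, $\rho$ be as in Theorem 3.1. Its conclusions hold if $F$ is differentiable on $L\cup A\subseteq D^o$ and satisfies (2.2) on $L$ and on*

$$A=\bar S\Big(x_1+\frac{\rho^2}{\eta+2\rho}\,u,\ \frac{\eta+\rho}{\eta+2\rho}\,\rho\Big).$$

*In particular, for every $h\le\frac12$, Lancaster's ball $\bar S(x_1,\eta)$ may be replaced by $L$ together with $\bar S(x_1+\frac13\eta u,\frac23\eta)$.*

*Proof.* Squaring (2.5) and completing the square shows that $\Omega\subseteq A$. For the last assertion take $\varphi=0$. Q.E.D.

In Euclidean $\mathbb R^N$, this last ball occupies the fraction $(2/3)^N$ of Lancaster's.

**Remark 3.2.** In the Euclidean plane, consider

$$F(v,w)=\Big(v-1-\frac{v^2}5,\ \ w-\frac{3v^2}{20}+\psi(w)\Big),\qquad\psi(w)=\frac{w^2}{100(5-6w)},$$

with $x_0=(0,0)$. Then $F'(x_0)=I$, $x_1=(1,0)$, $\eta=1$, and

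$$F''(v,w)[a,b]=-a_1b_1\big(\tfrac25,\tfrac3{10}\big)+\frac{a_2b_2}{2(5-6w)^3}(0,1).$$

Hence $\|F''\|\le\frac12$ for $w\le\frac23$, and Corollary 3.1.1 applies with $K=\frac12$ and $\varphi=0$. The Lipschitz and center-Lipschitz constants on $L$ are both exactly $\frac12$. Theorem 2.1 would therefore need the ball $\bar S(x_1,1)$, which crosses the line of poles $w=\frac56$.

We next ask how much more of the ball could be removed. Fix $X$, $x_0$, $x_1$ and $K$ with $0<h\le\frac12$, and take the least radius:

$$\rho=t^*-\eta,\qquad\bar S=\bar S(x_1,\rho),\qquad\Omega=\Omega(\rho). \tag{3.4}$$

Call a closed set $A\subseteq\bar S$ *admissible* if Theorem 2.1 (i) is true for these data and all $F$ when $A$ replaces $\bar S$ in both the assumptions and the conclusion. By Theorem 3.1, every closed $A$ with $\Omega\subseteq A\subseteq\bar S$ is admissible.

Let $R$ be the closure of the set of all iterates $x_n$, $n\ge1$, of all $C^1$ maps $F:X\to X$ which satisfy the assumptions of Theorem 2.1 with these data. Every admissible set contains $R$.

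**Theorem 3.2.** *In every real Banach space, with the notation (3.4):*

(i) *$E\subseteq R\subseteq\Omega$.*

(ii) *Every point of $\Omega$ is within distance $3K\rho^2\le6h^2\rho$ of $R$.*

(iii) *The point $x_1-\rho u$ of $\bar S$ has distance at least $\frac23h\rho$ from $\Omega$, and hence from $R$.*

*Proof.* (i) Theorem 3.1 gives $R\subseteq\Omega$. Let $z\in E$, so that $a=\|z-x_0\|>0$. Choose $\xi\in X^*$ with $\|\xi\|=1$ and $\xi(z-x_0)=a$, and put

$$F(x)=x-x_1-\frac{\{\xi(x-x_0)\}^2}{a^2}(z-x_1).$$

Then $F'(x_0)=I$, the first iterate is $x_1$, and $\|F''\|=2\|z-x_1\|/a^2\le K$. Since $F(z)=0$, (3.3) and Theorem 3.1 show that $x_n\to z$. Hence $z\in R$.

(ii) First, $K\rho=h^2/(1-h+\sqrt{1-2h})\le2h^2$. Put $\delta=3K\rho^2$, let $z\in\Omega$, and put $b=\|z-x_1\|$. Since $x_1\in R$, we may suppose that $b>\delta$. Let $z'\in[x_1,z]$ satisfy $\|z-z'\|=\delta$. We shall construct a map whose second iterate is $z'$.

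Put $\Phi_1(x)=K\int_0^{\eta-\rho}\|x-x_0-su\|\,ds$. Since $b\le\rho$,

$$\Phi(z)\ge cb\ge b-\tfrac12K\rho^2,\qquad\Phi(z)-\Phi_1(z)\le K\int_0^\rho(b+s)\,ds\le\tfrac32K\rho^2.$$

With $\gamma=\sqrt{1-2h}$, the Lipschitz constant of $\Phi_1$ is at most $K(\eta-\rho)=\gamma-\gamma^2\le\frac14$. Therefore

$$\Phi_1(z')\ge b-2K\rho^2-\tfrac14\delta>b-\delta=\|z'-x_1\|.$$

It follows that there is a continuous $\zeta:\mathbb R\to X^*$, vanishing outside $(0,\eta-\rho)$, such that $\|\zeta(s)\|\le1$ and

$$K\int_0^{\eta-\rho}\langle\zeta(s),z'-x_0-su\rangle\,ds>\|z'-x_1\|. \tag{3.5}$$

To obtain it, divide $[0,\eta-\rho]$ into short intervals. On each, take a norming functional of one of the vectors $z'-x_0-su$, and multiply it by a continuous cutoff which vanishes at the end points. The integrals so obtained come arbitrarily close to $\Phi_1(z')$.

Choose $\xi\in X^*$ with $\|\xi\|=\xi(u)=1$, put $\pi(x)=\xi(x-x_0)$, and define

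$$g(x)=K\int_0^{\pi(x)}\langle\zeta(s),x-x_0-su\rangle\,ds.$$

This function is of class $C^1$, with

$$g'(x)=K\int_0^{\pi(x)}\zeta(s)\,ds+K\langle\zeta(\pi(x)),\,x-x_0-\pi(x)u\rangle\,\xi.$$

In particular $g(x_0)=0$ and $g'(x_0)=0$. On $L$ the last term vanishes, so $g'$ has Lipschitz constant $K$ there. On $\bar S$ we have $\pi(x)\ge\eta-\rho$, so $g$ is affine there, and $g(z')>\|z'-x_1\|$ by (3.5). Consequently

$$F(x)=x-x_1-\frac{g(x)}{g(z')}(z'-x_1)$$

satisfies the assumptions of Theorem 2.1 with the given data. It is affine on $\bar S$ and vanishes at $z'$. Hence $x_2=z'$, and $z'\in R$.

(iii) The function $\chi(z)=c\|z-x_1\|-\Phi(z)$ is nonpositive on $\Omega$, and has Lipschitz constant at most $1+h\le\frac32$. By (2.7) and $\rho\le\eta$,

$$\chi(x_1-\rho u)=K\big(\tfrac12\eta^2+\eta\rho\big)-\tfrac12K\{\rho^2+(\eta-\rho)^2\}=K\rho(2\eta-\rho)\ge h\rho.$$

The assertion follows. Q.E.D.

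**Remark 3.3.** By (iii), applied with $\bar K$ in place of $K$, the set $L\cup\Omega(\rho)$ is a proper subset of Yamamoto's set $C$ for every $\varphi$, provided that $\dim X\ge2$. On the real line the two sets coincide. By (ii), $\Omega$ is minimal up to a relative error $O(h^2)$, uniformly over all Banach spaces. This is an asymptotic statement: we have not determined $R$ exactly, and do not claim that $\Omega$ is minimal for fixed $h$.

Let $B$ be the closed unit ball of $X$, and put

$$\Delta_\epsilon=\{y\in B\mid\|u+y\|\ge2-\epsilon\}.$$

Following Abrahamsen, Haller, Lima and Pirk [1], the unit vector $u$ is a *Daugavet point* if $\overline{\operatorname{co}}\,\Delta_\epsilon=B$ for every $\epsilon>0$. (They write $u-y$, which is equivalent by the symmetry of $B$.)

**Theorem 3.3.** *With the notation (3.4), the ball $\bar S$ has a proper admissible convex subset if and only if $u$ is not a Daugavet point.*

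*Proof.* Let $u$ be a Daugavet point, and let $0<r<\rho$. Since $f(\eta+r)>0$, there is $\epsilon\in(0,1)$ with $r\le\frac12K(\eta+r-\epsilon\eta)^2$. For $y\in\Delta_\epsilon$,

$$t^*\ge\|\eta u+ry\|\ge\eta\|u+y\|-(\eta-r)\ge\eta+r-\epsilon\eta.$$

Thus $x_1+r\Delta_\epsilon\subseteq E\subseteq R$. An admissible convex set therefore contains $\bar S(x_1,r)$ for all $r<\rho$, and so equals $\bar S$.

Conversely, suppose that $\overline{\operatorname{co}}\,\Delta_\epsilon\ne B$ for some $\epsilon>0$. By separation, there are $\xi\in X^*$ of norm one and $\lambda<1$ such that $\xi\le\lambda$ on $\Delta_\epsilon$. Let $z=x_1+\rho y\in\Omega$, so that $y\in B$. If $y\notin\Delta_\epsilon$, then

$$\|z-x_0\|\le\rho\|u+y\|+\eta-\rho\le\eta+\rho-\epsilon\rho,$$

and (2.5) gives $\|y\|\le1-\epsilon\rho/(\eta+\rho)$. In either case,

$$\xi(y)\le\max\Big\{\lambda,\ 1-\frac{\epsilon\rho}{\eta+\rho}\Big\}<1.$$

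Hence $\overline{\operatorname{co}}\,\Omega$ is a proper subset of $\bar S$. It is admissible by Theorem 3.1. Q.E.D.

**Remark 3.4.** Every unit vector of $C[0,1]$ or $L^1[0,1]$ is a Daugavet point [1; Theorems 3.1 and 3.4]. In these spaces, the ball (3.4) can be reduced only by giving up convexity, as Theorem 3.1 does.

In finite dimensions a smaller convex set always exists. There $\Delta_\epsilon$ is compact, so if $u$ were a Daugavet point, every extreme point $y$ of $B$ would satisfy $\|u+y\|=2$. But if we write $-u=\sum\lambda_iy_i$ as a convex combination of extreme points with $\lambda_1>0$, then $\|u+y_1\|\le2(1-\lambda_1)<2$.

## 4. Observation

The two later forms of Kantorovich's theorem mentioned in §1 admit a similar reduction.

The majorant theorems of [4], [10] and [12] impose their conditions on a ball containing $S(x_0,t^*)$. In [4], $f'$ is convex and strictly increasing, and (2.10) is assumed there with $t=\|x-x_0\|$. Normalize $f(0)=\eta$, and let $k$ be the right derivative of $f'$. Since $\|x-x_0\|\le\eta+\|x-x_1\|$, that assumption implies the hypothesis of Lemma 2.4. The lemma shows that existence, convergence and the bound $\|x^*-x_n\|\le t^*-t_n$ require it only along segments in $L$ and in $\Omega_k$.

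For the center-Lipschitz theory we use the majorizing sequence of Argyros and Hilout [3]. Given $0<H\le K$, put $s_0=0$, $s_1=\eta$ and

$$s_2=\eta+\frac{H\eta^2}{2(1-H\eta)},\qquad s_{n+1}=s_n+\frac{K(s_n-s_{n-1})^2}{2(1-Hs_n)},\quad n\ge2.$$

**Theorem 4.1.** *Assume that $K\eta\le1$ and that $Hs_n<1$ for all $n$. Put $s^*=\lim s_n$, $\sigma=s^*-\eta$ and*

$$\Omega_0=\{z\in\bar S(x_1,\sigma)\mid\|z-x_1\|\le K\eta\,m(z)+\tfrac12K\sigma^2\}.$$

*Let $F$ be differentiable on $L\cup\Omega_0\subseteq D^o$, with $\|G'(x)-I\|\le H\|x-x_0\|$ there. Let (2.2) hold whenever $[x,y]\subseteq L$ or $[x,y]\subseteq\Omega_0$. Then the iterates exist, lie in $\Omega_0$ for $n\ge1$, and converge to a solution $x^*$ with $\|x^*-x_n\|\le s^*-s_n$.*

*Proof.* Since $K\eta\le1$, the closed set $\Omega_0$ is star-shaped about $x_1$, as in Lemma 2.1. Lemma 2.2 makes no use of $f$, and we apply it with $k\equiv K$. Applied along $L$, it shows that $\Omega_0$ contains the convex set

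$$T=\{z\in\bar S(x_1,\sigma)\mid\|\ell(x_1;z)\|\le\tfrac12K\sigma^2\}.$$

Suppose that the polygonal path with $p(s_j)=x_j$ is dominated on $[0,s_n]$ and lies in $L\cup\Omega_0$. This is true for $n=1$. Then $\|G'(x_n)^{-1}\|\le1/(1-Hs_n)$. Moreover, $\|G(x_n)\|$ is at most $\frac12H\eta^2$ if $n=1$, and at most $\frac12K(s_n-s_{n-1})^2$ otherwise. Hence $d_n\le s_{n+1}-s_n$.

Since $\ell(x_n;x_{n+1})=0$, Lemma 2.2 gives

$$\|\ell(x_1;x_{n+1})\|\le K\int_\eta^{s_n}(s^*-s)\,ds\le\tfrac12K\sigma^2.$$

Thus $x_{n+1}\in T$. The segment $[x_n,x_{n+1}]$ lies in $\Omega_0$, by star-shapedness if $n=1$ and by the convexity of $T$ if $n\ge2$. This completes the induction.

Convergence and the error bound follow from $d_n\le s_{n+1}-s_n$. Since $G(x_n)\to0$ and $x^*\in\Omega_0$, the limit is a solution. Q.E.D.

Let $h\le\frac12$. If $H=K$, then $\sigma=t^*-\eta$, and the proof of Theorem 3.2 (iii) shows that $x_1-\sigma u$ violates the inequality defining $\Omega_0$. For $H\le K$, induction gives $s_{n+1}-s_n\le t_{n+1}-t_n$, and $s_n\to t_n$ as $H\uparrow K$. Hence $\sigma\to t^*-\eta$, so that $\Omega_0$ is a proper subset of $\bar S(x_1,\sigma)$ for all $H$ sufficiently close to $K$. For smaller $H$ it may be the whole ball, and then Theorem 4.1 gives no reduction.
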